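# ON THE LIMIT OF THE MAXIMUM PENALIZED LIKELIHOOD DENSITY ESTIMATE AS THE AMOUNT OF SMOOTHING INCREASES

Claude

*Autonomous unpublished manuscript*

> Silverman's penalized likelihood density estimate is designed to tend, as the smoothing parameter $\lambda$ increases, to the maximum likelihood fit in the null family of the penalty. For a fixed univariate sample for which that fit exists, the convergence is shown to hold in $L^1$. For a suitable operator and sample it can be slower than any prescribed rate. When the $m$th derivative of the log density is penalized, on the line or the half line, the exact order of the $L^1$ distance is found for every such sample. It is $\lambda^{-\theta}$, where $\theta$ is one of $1, \frac23, \frac12, \frac25, \frac13, \frac27$, and all six values occur. If the parametric fit misses one of the first $m-1$ sample moments, the estimate has spurious modes which travel to infinity; their positions, masses and shapes are obtained. Finally, for even $m\ge4$ and $n$ observations from a density on the line whose logarithm is a polynomial of degree $m-2$, an estimate with $\lambda_n\to\infty$ is root-$n$ equivalent to the parametric fit if and only if $\lambda_n/\sqrt n\to\infty$.

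*Key words and phrases.* Probability density estimate, roughness penalty, null family, non-steep exponential family, spurious modes, rates of convergence, lower bounds.

**1. Introduction.** Silverman (1982), modifying a proposal of Good and Gaskins (1971), estimated a density from observations $X_1,\dots,X_n$ by the maximizer $f_\lambda$ of

$$n^{-1}\sum\log f(X_i)-\tfrac12\lambda\int (D\log f)^2,$$

where $D$ is a linear differential operator. The densities with $D\log f=0$ form the *null family*. His main argument for the method, and his rule for choosing $D$, is that heavy smoothing should return the maximum likelihood estimate $f_\infty$ in this family. His Theorem 2.1 shows that $f_\infty$ eventually beats any one fixed competitor. He then leaves open the senses in which $f_\lambda\to f_\infty$. This paper treats that question for univariate data.

The answer is not determined by the null family. On the line, both $D=(d/dx)^3$ and $D=(d/dx)^4$ have the normal densities as their null family. For the first, the $L^1$ distance between $f_\lambda$ and $f_\infty$ has order $\lambda^{-1}$. For the second, if the sample has variance $S^2$ and third central moment $\kappa>0$, the order is $\lambda^{-1/2}$, and for all large $\lambda$ the estimate fails to be unimodal. It has a small extra bump at a point asymptotic to

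$$\{252\lambda/(S^2\kappa)\}^{1/2},$$

and this bump is asymptotically normal in shape, with variance $5S^2/2$. The third derivative penalty also produces such a bump on the half line, whenever the sample coefficient of variation exceeds one.

Section 3 proves $L^1$ convergence for every univariate operator with constant coefficients, provided $f_\infty$ exists. Section 4 shows that no rate holds in this generality. Sections 5 to 7 prepare for Section 8, which gives the exact rates for $D=(d/dx)^m$ on the line and half line. Section 9 finds how much smoothing is needed to recover the parametric estimate when the sample size also grows.

The later asymptotic theory of these estimates, such as that of Cox and O'Sullivan (1990) and Gu and Qiu (1993), is directed at $\lambda\to0$. Gu and Qiu also prove existence when the likelihood is a continuous functional, which it is not on the unbounded domains used here. For local likelihood estimates (Hjort and Jones, 1996), the parametric limit was studied by Eguchi and Copas (1998). I know of no earlier rates for the present problem.

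The slow rates arise because the null family need not be steep in the sense of Barndorff-Nielsen (1978). This property of polynomial exponential families is well known; see Dowson and Wragg (1973), del Castillo (1994) and Junk (1998, 2000). The idea that a small distant bump can carry a missing moment comes from that literature; see also Cover and Thomas (2006, Section 12.3). What is new here is the way a roughness penalty selects the bump, and the rates which result.

**2. Definitions.** Let $\Omega$ be a nondegenerate closed interval, bounded or not, containing $0$ and the observations. Let $D$ have order $m$, real constant coefficients and no constant term. Write

$$[u,v]=\int Du\,Dv,\qquad [u]=[u,u]^{1/2},\qquad Pu=n^{-1}\sum u(X_i).$$

Let $\mathcal H$ consist of the functions with locally absolutely continuous $(m-1)$th derivative and $[u]<\infty$. Put

$$a_i(u)=u^{(i)}(0)/i!,\qquad \|u\|=\sum_{i<m}|a_i(u)|+[u].$$

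A sequence converges *locally* if its derivatives of order less than $m$ converge uniformly on compact sets and its images under $D$ converge weakly in $L^2$. By variation of constants and the Arzelà–Ascoli theorem, every bounded sequence in $\mathcal H$ has a locally convergent subsequence.

By Theorem 3.1 of Silverman (1982), $g_\lambda=\log f_\lambda$ is the unconstrained minimizer of $\frac12\lambda[g]^2+\int e^g-Pg$. In the same way $g_\infty=\log f_\infty$ minimizes this functional among the *null functions*, those with $Dg=0$. Until Section 9 the sample is fixed and **$f_\infty$ is assumed to exist**. Then $u_\lambda=g_\lambda-g_\infty$ minimizes the strictly convex functional

$$J_\lambda(u)=\tfrac12\lambda[u]^2+\int f_\infty e^u-1-Pu,\qquad J_\lambda(0)=0. \tag{2.1}$$

From Section 4 onwards $\Omega$ contains $[0,1]$, $f_\infty$ decays at least exponentially, and $|u(x)|\le C(1+|x|)^m\|u\|$. We can then write

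$$J_\lambda(u)=\tfrac12\lambda[u]^2+\Theta(u)-\mu(u), \tag{2.2}$$

where

$$\Theta(u)=\int f_\infty\Phi(u),\qquad \Phi(t)=e^t-1-t,\qquad \mu(u)=Pu-\int uf_\infty .$$

Note that $|\mu(u)|\le C\|u\|$, that $0\le\Phi(t)\le t^2(1+e^t)$, and that $|t|+|e^t-1|\le C\{\Phi(t)^{1/2}+\Phi(t)\}$. Since the null functions form a finite dimensional space,

$$\|u\|\le C\Big(\int_0^1|u|+[u]\Big)\le C\{\Theta(u)^{1/2}+\Theta(u)+[u]\}. \tag{2.3}$$

The positive constants $c$ and $C$ may depend on $D$ and the sample, but not on $\lambda$. The symbol $\asymp$ means that a ratio stays between two such constants for large $\lambda$, and $\sim$ that it tends to one. The function $\chi$ is smooth, even and nonincreasing in $|x|$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

**3. Existence and convergence.** The qualitative question is settled by a compactness argument of a standard kind.

THEOREM 3.1. *If $f_\infty$ exists, then $f_\lambda$ exists and is unique for every $\lambda>0$. As $\lambda\to\infty$, we have $[u_\lambda]=O(\lambda^{-1/2})$, $\|u_\lambda\|\to0$ and $\|f_\lambda-f_\infty\|_1\to0$.*

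PROOF. On the set $\{J_\lambda\le0\}$,

$$\tfrac12\lambda[u]^2+\int f_\infty e^u\le1+Pu\le1+C\|u\|. \tag{3.1}$$

Suppose that this set is unbounded. Along a sequence with $\|u\|\to\infty$, (3.1) gives $[u]/\|u\|\to0$, so a subsequence of $u/\|u\|$ converges to a null function $v\ne0$. The bound on the integral forces $v\le0$, and $1+Pu\ge0$ forces $Pv\ge0$. Then $J_\lambda(v)<0$, contradicting the definition of $f_\infty$. The set is therefore bounded. Local compactness and Fatou's lemma give a minimizer, which is unique by strict convexity.

For $\lambda\ge1$ the $u_\lambda$ lie in the bounded set $\{J_1\le0\}$, so $\lambda[u_\lambda]^2\le C$. Any limit point as $\lambda\to\infty$ is a null function with $J_1\le0$, and hence is zero. Thus $\|u_\lambda\|\to0$, and Scheffé's theorem completes the proof.

The first paragraph, with any null density in place of $f_\infty$, also shows that $f_\infty$ exists if the null family is nonempty and no null function $v\neq0$ with $v\le0$ vanishes at all the observations. In the setting of (2.3), the theorem gives, for large $\lambda$,

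$$\|u_\lambda\|\le C\Big(\int_0^1|f_\lambda-f_\infty|+[u_\lambda]\Big). \tag{3.2}$$

**4. Arbitrarily slow convergence.** No rate can be added to Theorem 3.1, even if the domain and the order of the operator are fixed.

THEOREM 4.1. *Let $r(\lambda)>0$ tend to zero as $\lambda\to\infty$. There are numbers $\alpha_1,\alpha_2$ and a finite sample in $\Omega=[0,\infty)$ such that, with $\partial=d/dx$ and*

$$D=\partial^3(\partial^2+1)^3(\partial^2+\alpha_1^2)^3(\partial^2+\alpha_2^2)^3,$$

*we have $f_\infty(x)=e^{-x}$, and $\|f_\lambda-f_\infty\|_1\ge r(\lambda)$ for all sufficiently large $\lambda$.*

REMARKS. The frequencies are chosen by the method of Khintchine (1926) for constructing singular vectors. The sample comes from the following theorem of Seymour and Zaslavsky (1984). Given a probability measure of full support on a path-connected space, and finitely many continuous integrable functions, there is a finite set over which the average of each function equals its integral.

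PROOF. Choose a continuous positive function $\varphi(\lambda)\to0$ with $\varphi(\lambda)^2/\{r(\lambda)+\lambda^{-1/2}\}\to\infty$. For $\alpha=(\alpha_1,\alpha_2)$ put

$$T_\alpha(x)=3-\cos x+\cos\alpha_1x+\cos\alpha_2x\ge0,\qquad \delta_\alpha(\lambda)=\min_{0\le x\le2\lambda}T_\alpha(x).$$

We first find $\alpha$ such that $1,\alpha_1,\alpha_2$ are rationally independent and

$$\delta_\alpha(\lambda)>\varphi(\lambda) \tag{4.1}$$

for all large $\lambda$.

Call a line $\{\alpha_1=t\}$ or $\{\alpha_2=t\}$ *good* if $t$ is rational with odd denominator. For such $t$ the periodic function $2-\cos x+\cos tx$ has no zero. Hence $\delta_\alpha(\lambda)$ is bounded away from zero on a good line, uniformly in $\alpha$ and $\lambda$.

Enumerate the lines in the plane with rational equations. Suppose we have a closed square $B_N$, a good line $L_N$ meeting its interior, and $\lambda_N$ such that (4.1) holds on $L_N$ for $\lambda\ge\lambda_N$; start with $B_1=[2,3]^2$. Choose a good line $L_{N+1}$, not among the first $N$ rational lines, which crosses $L_N$ at an interior point of $B_N$. Choose a corresponding $\lambda_{N+1}>\lambda_N+1$. By continuity, (4.1) holds for $\lambda_N\le\lambda\le\lambda_{N+1}$ throughout a neighbourhood of the crossing point. In this neighbourhood take a closed square $B_{N+1}\subset B_N$ which avoids the first $N$ rational lines and whose interior meets $L_{N+1}$. Any $\alpha\in\bigcap B_N$ has the required properties.

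The null functions of $D$ are

$$v(x)=\sum_{i=0}^2x^iV_i(x,\alpha_1x,\alpha_2x),$$

where each $V_i$ is a linear combination of $1$ and the sines and cosines of its three arguments. Define $\ell(v)=V_2(0,\pi,\pi)$, so that

$$\ell(1)=0,\qquad \ell(x^2)=1,\qquad \ell(x^2T_\alpha)=0.$$

By linear independence there is a bounded $\psi$, supported in $[0,1]$, with $\int v\psi e^{-x}=\ell(v)$ for all null $v$. For small $\kappa>0$, $(1+\kappa\psi)e^{-x}$ is a positive density. The theorem of Seymour and Zaslavsky now gives a sample for which

$$Pv=\int ve^{-x}+\kappa\ell(v)\quad\text{for all null }v.$$

If $\ell(v)>0$, Kronecker's theorem shows that $v(x)\ge cx^2$ on infinitely many disjoint intervals of fixed length, so $\int e^{-x+v}=\infty$. If $\ell(v)\le0$, then

$$\int e^{-x+v}-1-Pv=\int e^{-x}\Phi(v)-\kappa\ell(v)\ge0.$$

Therefore $f_\infty=e^{-x}$, and $\mu=\kappa\ell$ on null functions.

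Write $\delta=\delta_\alpha(\lambda)$, and for $\varepsilon>0$ consider

$$u(x)=\varepsilon x^2\{\delta\chi(x/\lambda)-T_\alpha(x)\}.$$

Since $u\le0$, we have $\Theta(u)\le C\varepsilon^2$. The operator $D$ annihilates $x^2T_\alpha$ and contains only derivatives of order at least three, so $\lambda[u]^2\le C\varepsilon^2$. Also $\mu(u)=\varepsilon\delta\{\kappa+o(1)\}$. Taking $\varepsilon$ to be a small multiple of $\delta$ gives $J_\lambda(u_\lambda)\le-c\delta^2$. By (2.2), (3.2) and Theorem 3.1,

$$c\varphi(\lambda)^2\le\mu(u_\lambda)\le C\|u_\lambda\|\le C\big(\|f_\lambda-f_\infty\|_1+\lambda^{-1/2}\big).$$

The choice of $\varphi$ completes the proof.

**5. Derivative penalties: preliminaries.** For the rest of the paper $D=(d/dx)^m$, and either $\Omega=\mathbf R$ with $m\ge3$, or $\Omega=[0,\infty)$ with $m\ge2$. Put $\rho=m-\frac12$. We use the classical spline kernel (Wahba, 1990),

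$$K(x,t)=K(-x,-t)=\frac1{\{(m-1)!\}^2}\int_0^\infty(x-z)_+^{m-1}(t-z)_+^{m-1}\,dz\qquad(x,t\ge0),$$

with $K(x,t)=0$ if $xt<0$. It is homogeneous of degree $2m-1$, and

$$c_m=K(1,1)=(2m-1)^{-1}\{(m-1)!\}^{-2}.$$

The Taylor remainder $u^\circ=u-\sum_{i<m}a_i(u)x^i$ satisfies

$$u^\circ(x)=[u,K(x,\cdot)],\qquad |u^\circ(x)|\le c_m^{1/2}|x|^\rho[u]. \tag{5.1}$$

Let $q$ be the largest possible degree of a null log density. Thus $q=m-1$ on the half line, and $q$ is the largest even integer less than $m$ on the line. Let $k\ge1$ be the degree of $g_\infty$, and let $\kappa_i=\mu(x^i)$ be the discrepancy in the $i$th moment. The first lemma is known in substance from the maximum entropy literature (Junk, 2000).

LEMMA 5.1. *We have $\kappa_i=0$ for $i<q$, and $\kappa_q\ge0$, with equality if $k=q$. Conversely, a null density whose logarithm has degree less than $q$, and whose moment discrepancies satisfy these conditions, equals $f_\infty$.*

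PROOF. If $p$ is any polynomial of degree less than $q$, then $v=p-x^q$ is bounded above. Differentiating $J_\lambda(tv)\ge0$ at $t=0+$ gives $\mu(p)\le\kappa_q$. As $p$ is arbitrary, $\mu(p)=0$ and $\kappa_q\ge0$. If $k=q$, small negative $t$ is also allowed, so $\kappa_q=0$.

For the converse, use the proposed density in (2.2). A null $u$ with $J_\lambda(u)<\infty$ has degree at most $q$ and $a_q(u)\le0$. Hence $J_\lambda(u)=\Theta(u)-\kappa_qa_q(u)\ge0$, as required.

Unlike $f_\infty$, the penalized estimate always reproduces the first $m-1$ sample moments. This is contained in the next lemma.

LEMMA 5.2. *If $v\in\mathcal H$ and $v^{(m)}$ has compact support, then $vf_\lambda$ is integrable and*

$$\lambda[g_\lambda,v]=Pv-\int vf_\lambda. \tag{5.2}$$

*Furthermore $g_\lambda^{(m)}\le0$ to the right of the data, and $f_\lambda\to f_\infty$ uniformly on $\Omega$.*

PROOF. For compactly supported $v$, (5.2) is the condition for a minimum. In general $v_L=v\chi(\cdot/L)$ satisfies $[v_L-v]=O(L^{-1/2})$. Letting $L\to\infty$ proves (5.2) for $v\ge0$, by monotone convergence. In particular $\int|x|^{m-1}f_\lambda<\infty$, and dominated convergence gives the general case. The sign of $g_\lambda^{(m)}$ follows by taking $v$ to vanish up to the largest observation, with $v^{(m)}\ge0$.

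For $|x|\ge2$ and $\lambda\ge1$, the $L^2$ norm of $g_\lambda''$ on $[x-1,x+1]$ is at most $C|x|^{m-2}$. So $g_\lambda\ge g_\lambda(x)-C$ on an interval of length $|x|^{-2(m-2)/3}$ on one side of $x$. Since $\int x^qf_\lambda=Px^q$, it follows that $f_\lambda(x)\le C|x|^{2(m-2)/3-q}$. The exponent is negative, so locally uniform convergence implies uniform convergence, completing the proof.

From here to the end of Theorem 8.1, **suppose that $\kappa_j\ne0$ for some $j<m$**, and take the least such $j$. By Lemma 5.1, after reflecting the data if necessary, $\kappa=\kappa_j>0$. Define

$$s=2,\ E=\{-1,1\}\ \text{ if }\Omega=\mathbf R\text{ and }j\text{ is even};\qquad s=1,\ E=\{1\}\ \text{ otherwise},$$

and put $l=j-s$. Lemma 5.1 shows that $m\ge3$, that $k\le l$, and that $x^l=|x|^l$ on $\Omega$. It also shows that $j=m-1$ if $s=1$, while $j$ is $m-1$ or $m-2$ if $s=2$.

Let $\pi_i$ be the monic orthogonal polynomials for $f_\infty$, and let $\gamma_i=\int\pi_i^2f_\infty$. Set

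$$(h,\beta)=(l,\,0)\ \text{ if }k=l,\qquad (h,\beta)=(l-s,\ \kappa/\gamma_l)\ \text{ if }k<l.$$

Then $h\ge k$. Let $-b$ be the coefficient of $x^h$ in $g_\infty$, so that $b>0$ if $h=k$ and $b=0$ otherwise. For $1\le i<j$ define

$$H_i(y)=-y^i+\frac{\rho-i}{\rho-j}\,y^j-\frac{j-i}{c_m(\rho-j)}\sum_{\zeta\in E}K(y,\zeta).$$

Finally put

$$G_*=bH_h+\beta H_l,\qquad \nu=\frac{b(j-h)+\beta s}{c_m(\rho-j)},\qquad R=\Big(\frac{s\nu\lambda}{\kappa}\Big)^{1/(2m-1-j-h)}. \tag{5.3}$$

Thus $G_*^\circ=-\nu\sum_E K(\cdot,\zeta)$. It will be shown that $g_\lambda(x)$ behaves like $R^hG_*(x/R)$.

LEMMA 5.3. *The function $G_*$ is negative off $E\cup\{0\}$. On $E$, $G_*=G_*'=0$ and $G_*''<0$. On each component of $\Omega\cap\{|y|>1\}$ it is a polynomial in $|y|$ of degree $m-1$ with negative leading coefficient.*

PROOF. If $s=2$, then $G_*$ is even. If $s=1$ and $\Omega=\mathbf R$, then $G_*$ is a positive multiple of $H_l$, which equals $-y^l+3y^{l+1}$ for $y<0$. It therefore suffices to treat each $H_i$ on $y>0$.

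The first two derivatives of $K(y,1)/c_m$ at $y=1$ are $\rho$ and $\rho(\rho-1)-\rho/\{4(\rho-1)\}$. Hence $H_i(1)=H_i'(1)=0$ and

$$H_i''(1)=-(j-i)\Big\{\rho-i-\frac{\rho}{4(\rho-1)(\rho-j)}\Big\}. \tag{5.4}$$

This is negative, because $(\rho-i)(\rho-j)\ge\frac34$ and $\rho\ge\frac52$. For $y>1$ the coefficient of $y^{m-1}$ is clearly negative if $j=m-2$. If $j=m-1$ it is $1-2(j-i)(1-1/m)<0$.

Next, $H_i^{(j+1)}\le0$, so $H_i^{(j-1)}$ is concave and the set where it is positive is an interval. If $\phi(0)\le0$ and $\{\phi'>0\}$ is an interval, then $\{\phi>0\}$ is an interval, possibly empty. All derivatives of $H_i$ of order less than $j$ are nonpositive at $0$, so by induction $\{H_i'>0\}$ is an interval. By (5.4) its right endpoint is $1$. Since $H_i$ is negative just to the right of $0$ and of $1$, it is negative for all positive $y\ne1$. This completes the proof.

**6. The limiting shape of the log density.** The argument of this section follows the usual pattern of $\Gamma$-convergence (Dal Maso, 1993). Put

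$$\eta=R^{h-j},\qquad \sigma=\kappa/(s\nu)=\lambda R^{h+j+1-2m},\qquad i_0=\tfrac12(j+h).$$

Thus $i_0=l$ if $k<l$, and $i_0=l+s/2$ if $k=l$. Given $u$, write $a_i=a_i(u)$ and

$$U(y)=R^{-h}u(Ry),\qquad t_i=a_i(U)=R^{i-i_0}\eta^{-1/2}a_i.$$

Write also $G_\lambda(y)=R^{-h}g_\lambda(Ry)$, so that $G_\lambda-U_\lambda\to-by^h$ in norm. Since $[u]=R^{h-\rho}[U]\le\eta R^{-1/2}[U]$, formula (2.2) becomes

$$\eta^{-1}J_\lambda(u)=\tfrac12\sigma[U]^2+\eta^{-1}\Theta(u)-\kappa t_j+O(R^{-1/2}\|U\|). \tag{6.1}$$

LEMMA 6.1. *Let $u$ depend on $\lambda$ in such a way that $\|U\|$ is bounded and $\eta^{-1/2}u\to-\beta\pi_l$ in norm. Then there is $\varepsilon>0$ such that, for large $\lambda$, $f_\infty e^u\le Ce^{-c|x|}$ on $|x|\le\varepsilon R$.*

PROOF. For $\varepsilon\le1$ and $|x|\le\varepsilon R$, (5.1) gives

$$\Big|u(x)-\sum_{i\le l}a_ix^i\Big|\le C\varepsilon R^{h-l}|x|^l.$$

If $k=l$, then $h=l$ and $a_i\to0$, so for small $\varepsilon$ the leading term $-b|x|^l$ of $g_\infty$ dominates $u$. If $k<l$, then $R^{h-l}=\eta^{1/2}$, $a_l\sim-\beta\eta^{1/2}$ and $a_i=O(\eta^{1/2})$. So for small $\varepsilon$ we have $u\le C\eta^{1/2}$ on this range. The result follows in either case.

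LEMMA 6.2. *As $\lambda\to\infty$, $\|U_\lambda\|$ is bounded, $G_\lambda\to G_*$ locally, and $\eta^{-1/2}u_\lambda\to-\beta\pi_l$ in norm.*

PROOF. There are four stages.

*Boundedness.* Let $W=\frac12\sigma[U_\lambda]^2+\eta^{-1}\Theta(u_\lambda)$. Since $J_\lambda(u_\lambda)\le0$, (6.1) gives

$$0\le W\le\kappa t_j+o(\|U_\lambda\|).$$

Also $\Theta(u_\lambda)\le\mu(u_\lambda)\to0$, so (2.3) gives $\|u_\lambda\|\le C(\eta W)^{1/2}$. Hence $[U_\lambda]$ and the $t_i$ with $i\le l$ are $O(W^{1/2})$.

If $\|U_\lambda\|$ were unbounded, a subsequence of $U_\lambda/\|U_\lambda\|$ would therefore converge to a nonzero polynomial $V=\sum_{l<i<m}v_iy^i$ with $v_j\ge0$. Because $\int f_\lambda=1$, we would have $V\le0$. If $s=1$, then $V=v_jy^j$, which is impossible. If $s=2$, the even part of $V$ is $v_jy^j$, so $v_j=0$; then $V$ is odd and nonpositive, which is again impossible. Thus $\|U_\lambda\|$, $W$ and $\eta^{-1/2}\|u_\lambda\|$ are bounded.

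*Lower bound.* Along any sequence $\lambda\to\infty$, pass to a subsequence on which $U_\lambda\to U$ locally and $\eta^{-1/2}u_\lambda\to p$ in norm. The relation between $t_i$ and $a_i$ shows that $a_i(U)=0$ for $i<i_0$. It also shows that $p$ is a polynomial of degree at most $i_0$, with $a_{i_0}(p)=a_{i_0}(U)$ when $i_0$ is an integer. Since $\int f_\lambda=1$, the limit $G=U-by^h$ is nonpositive. Define

$$\Lambda(U)=\tfrac12\sigma[U]^2+\tfrac12\gamma_{i_0}a_{i_0}(U)^2-\kappa a_j(U);$$

here and below, terms indexed by $i_0$ are omitted if $i_0$ is not an integer. By (6.1), Fatou's lemma and orthogonality,

$$\liminf\eta^{-1}J_\lambda(u_\lambda)\ge\Lambda(U)+\tfrac12\int\{p-a_{i_0}(U)\pi_{i_0}\}^2f_\infty. \tag{6.2}$$

*Upper bound.* Let $U_*=G_*+by^h$. For fixed $\delta>0$ put $U^\delta=U_*-\delta\sum_EK(\cdot,\zeta)$ and

$$u(x)=R^hU^\delta(x/R)-\beta\eta^{1/2}\{\pi_l(x)-x^l\}.$$

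Then $\|u+\beta\eta^{1/2}\pi_l\|=O(\eta)$, and the rescaled form of $u$ tends to $U^\delta$ in norm. By Lemma 6.1 and dominated convergence, the range $|x|\le\varepsilon R$ contributes $\frac12\beta^2\gamma_l+o(1)$ to $\eta^{-1}\Theta(u)$.

By Lemma 5.3, $U^\delta-by^h\le-c|y|^{m-1}$ for $|y|\ge\varepsilon$. The function $R^{-h}(g_\infty+u)(Ry)$ differs from $U^\delta-by^h$ by a polynomial of degree less than $m$ with coefficients tending to zero. So the range $|x|>\varepsilon R$ contributes an exponentially small amount. Hence $\eta^{-1}J_\lambda(u)\to\Lambda(U^\delta)$, and letting $\delta\to0$ gives

$$\limsup\eta^{-1}J_\lambda(u_\lambda)\le\Lambda(U_*). \tag{6.3}$$

*Identification.* Let $\Delta=U-U_*=G-G_*$ and $d_i=a_i(\Delta)$, so that $d_i=0$ for $i<i_0$. The part of $\Lambda(U_*+\Delta)$ which is linear in $\Delta$ is

$$-\frac\kappa s\sum_E\Delta^\circ(\zeta)-\kappa d_l-\kappa d_j.$$

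Here we used $\gamma_la_l(U_*)=-\kappa$ if $k<l$, and $d_l=0$ and $a_{i_0}(U_*)=0$ if $k=l$. Since $s^{-1}\sum_E\sum_id_i\zeta^i=d_l+d_j$, and $G_*$ vanishes on $E$,

$$\Lambda(U)-\Lambda(U_*)=\tfrac12\sigma[\Delta]^2+\tfrac12\gamma_{i_0}d_{i_0}^2-\frac\kappa s\sum_EG(\zeta).$$

All three terms are nonnegative. By (6.2) and (6.3) they all vanish, as does the integral in (6.2). So $\Delta$ is a polynomial and $G=0$ on $E$. As $G\le0$, also $G'=0$ on $E$. Thus $\Delta$ has a zero of order at least $l$ at the origin and $s$ further double zeros. Its degree is at most $m-1<l+2s$, so $\Delta=0$, and then $p=-\beta\pi_l$. The limits do not depend on the subsequence, and the lemma is proved.

**7. Closeness of the estimate to its limit.** For $\zeta\in E$ let $I_\zeta=\{x:|x/R-\zeta|\le\frac12\}$. By Lemmas 5.3 and 6.2, for large $\lambda$ the function $G_\lambda$ has a unique maximizer $y_\zeta$ on $|y-\zeta|\le\frac12$. Moreover $y_\zeta\to\zeta$, and on this interval

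$$G_\lambda(y_\zeta)-G_\lambda(y)\asymp(y-y_\zeta)^2. \tag{7.1}$$

LEMMA 7.1. *For large $\lambda$, $f_\lambda\le Ce^{-c|x|}$ outside the intervals $I_\zeta$. Furthermore*

$$M_\zeta=R^j\int_{I_\zeta}f_\lambda\to\kappa/s,\qquad \sup_{I_\zeta}f_\lambda\asymp R^{h/2-j-1}.$$

PROOF. Lemma 6.1 deals with $|x|\le\varepsilon R$. By Lemma 5.3, choose $Y>2$ with $G_*^{(i)}(Y)<0$ for all $i<m$. For large $\lambda$, Lemma 5.2 gives $G_\lambda^{(m)}\le0$ beyond $Y$. Taylor's theorem and Lemma 6.2 then give $G_\lambda(y)\le-cy$ for $y\ge Y$. The left tail is treated by reflection. On the remaining compact range, outside the intervals, $G_\lambda\le-c$ by local convergence. As $h\ge1$, the first assertion follows.

Apply (5.2) to $v(x)=\psi(x/R)$, where $\psi$ is smooth, equals $1$ within $\frac12$ of $\zeta$, and vanishes beyond distance $\frac34$. This gives

$$M_\zeta+o(1)=-\sigma[G_\lambda,\psi]\to-\sigma[G_*,\psi]=\sigma\nu=\kappa/s.$$

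The order of the supremum now follows from (7.1).

LEMMA 7.2. *As $\lambda\to\infty$, $\|u_\lambda\|\asymp R^{-s}$ and $[u_\lambda]=o(R^{-s})$.*

PROOF. Lemma 6.2 gives $[u_\lambda]=O(R^{h-\rho})=o(R^{-s})$ and $\|u_\lambda\|^2=o(R^{-s})$. Outside the $I_\zeta$, Lemma 7.1 gives

$$|f_\lambda-f_\infty-u_\lambda f_\infty|\le C\|u_\lambda\|^2e^{-c|x|}. \tag{7.2}$$

Write the Taylor polynomial of $u_\lambda$ as $\sum_{i<m}\alpha_i\pi_i$. By (5.2), $\int\pi_i(f_\lambda-f_\infty)=\mu(\pi_i)$, and therefore

$$\gamma_i\alpha_i=\mu(\pi_i)-\sum_E\int_{I_\zeta}\pi_if_\lambda+o(R^{-s}). \tag{7.3}$$

Hence $\alpha_i=o(R^{-s})$ for $i<l$, and $\alpha_l\sim-\kappa R^{-s}/\gamma_l$. This proves the lower bound.

For the upper bound it remains to show that $a_i=t_iR^{h-i}$ is $O(R^{-s})$ for $i>l$. Boundedness of the $t_i$ gives this, except when $s=2$, $k=l$ and $i=l+1$. In that case $h=l\ge2$, and we must prove that $t_{l+1}=O(R^{-1})$. This is done by comparing the two bumps.

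Write $M_\pm=M_{\pm1}$, $r_\pm=|y_{\pm1}|$ and

$$L\phi=M_+\phi(r_+)-M_-\phi(r_-),\qquad d=|M_+-M_-|+|r_+-r_-|.$$

Then $|L\phi|\le Cd\|\phi\|_{C^1}$, the norm being taken on $[\frac12,\frac32]$. By (7.1), for Lipschitz $\phi$,

$$R^j\int_{I_\zeta}\phi(x/R)f_\lambda(x)\,dx=M_\zeta\phi(y_\zeta)+O(R^{-1}). \tag{7.4}$$

Let $Q(y)=t_{l+1}y^{l+1}+t_{l+3}y^{l+3}$, where the second term is present only if $l+3<m$, and let $|Q|$ be the sum of the moduli of its coefficients. Since $\alpha_{l+1}=t_{l+1}R^{-1}+O(R^{-2})$, formulas (7.3) and (7.4) give

$$Ly^{l+1}=-\gamma_{l+1}t_{l+1}+O(R^{-1}),\qquad Ly^{l+3}=O(R^{-1})\ \text{ if }l+3<m. \tag{7.5}$$

By (5.1) and (5.2),

$$G_\lambda^\circ(y)=\sigma^{-1}R^j\Big\{n^{-1}\sum K(y,X_i/R)-\int K(y,x/R)f_\lambda(x)\,dx\Big\}.$$

For $\frac12\le|y|\le\frac32$, both $K(y,z)$ and its derivative in $y$ are $O(|z|^m)$. So the data, and the region outside the $I_\zeta$, contribute $O(R^{j-m})=O(R^{-1})$. The Taylor coefficients of $G_\lambda$ of order less than $l$ are also $O(R^{-1})$. Using (7.4), we obtain in $C^1[\frac12,\frac32]$

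$$A(y):=G_\lambda(y)-G_\lambda(-y)=2Q(y)-\sigma^{-1}LK(y,\cdot)+O(R^{-1}). \tag{7.6}$$

By Lemma 7.1, $G_\lambda(y_\zeta)=O(R^{-h}\log R)=O(R^{-1})$. Since $y_1$ and $y_{-1}$ are maximizers,

$$LA\ge(M_+-M_-)\{G_\lambda(y_1)-G_\lambda(y_{-1})\}\ge-Cd/R.$$

Applying $L$ to both arguments of $K$ gives

$$\{(m-1)!\}^{-2}\int_0^\infty\{M_+(r_+-z)_+^{m-1}-M_-(r_--z)_+^{m-1}\}^2dz\ge cd^2.$$

The inequality holds because, on $[0,\frac12]$, the expression in braces is a polynomial whose two highest coefficients are nonzero constant multiples of $M_+-M_-$ and $M_+r_+-M_-r_-$. Applying $L$ to (7.6), and using (7.5), now gives

$$t_{l+1}^2+d^2\le C(|Q|+d)/R.$$

Finally $A(r_+)=O(d+R^{-1})$, so (7.6) shows that $|Q|\le C(|t_{l+1}|+d+R^{-1})$. The last two inequalities give $|t_{l+1}|+d=O(R^{-1})$, completing the proof.

**8. The main results on rates.** There are two theorems, according to whether or not $f_\infty$ reproduces the first $m-1$ sample moments.

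THEOREM 8.1. *Let $D=(d/dx)^m$ on the line or half line. Suppose that $f_\infty$ exists and that the first sample moment it fails to reproduce has order $j<m$. With the notation and orientation of Section 5, the following hold as $\lambda\to\infty$.*

(i) *Both $\|f_\lambda-f_\infty\|_1$ and $\sup|f_\lambda-f_\infty|$ have exact order $R^{-s}\asymp\lambda^{-\theta}$, where $\theta$ depends on the degree $k$ of $\log f_\infty$ as follows.*

| Case | $s$ | $\theta$ if $k=j-s$ | $\theta$ if $k<j-s$ |
|---|---|---|---|
| half line, or line with $j$ odd | 1 | 1/2 | 1/3 |
| line, $j=m-1$ even | 2 | 2/3 | 2/5 |
| line, $j=m-2$ even | 2 | 2/5 | 2/7 |

(ii) *For each $\zeta\in E$, the estimate $f_\lambda$ has a mode at a point $x_\zeta\sim\zeta R$. Its mass within distance $R/2$ of $\zeta R$ is asymptotic to $\kappa/(sR^j)$. The conditional distribution on that interval is asymptotically normal with mean $x_\zeta$ and variance $R^{2-h}/|G_*''(1)|$.*

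(iii) *We have $\int x^j(f_\lambda-f_\infty)=\kappa$ for every $\lambda$, and $\int f_\lambda^2/f_\infty\to\infty$.*

PROOF. The lower bounds in (i) follow from (3.2) and Lemma 7.2. For the upper bounds use (7.2) and Lemma 7.2, noting from Lemma 7.1 that the bumps have mass and height $o(R^{-s})$. The table lists $s/(2m-1-j-h)$.

For (ii) take $x_\zeta=Ry_\zeta$. The mass is given by Lemma 7.1. Normality follows by Taylor expansion, using the locally uniform convergence of $G_\lambda''$, with domination supplied by (7.1).

The first part of (iii) follows from (5.2). The second follows from $\int f_\lambda^2/f_\infty\ge(\int_{I_1}f_\lambda)^2/\int_{I_1}f_\infty$, in which the denominator is exponentially small. This completes the proof.

THEOREM 8.2. *Let $D=(d/dx)^m$ on the line or half line. Suppose that $f_\infty$ exists and reproduces the first $m-1$ sample moments. If $\Omega=\mathbf R$, $m$ is even, $k\le m-4$ and $\kappa_m>0$, then $\|f_\lambda-f_\infty\|_1\asymp\lambda^{-2/3}$. In every other case $\|f_\lambda-f_\infty\|_1\asymp\lambda^{-1}$.*

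PROOF. Let $w(x)=\mu\{K(x,\cdot)\}$. By (5.1) and Fubini's theorem, $\mu(u)=[u,w]$ for all $u\in\mathcal H$, and $\kappa_m=m!\int w^{(m)}$. The function $w^{(m)}$ decays exponentially, and it is not identically zero because $\mu\ne0$. Completing the square, $u_\lambda$ minimizes

$$J^+(u)=\tfrac12\lambda[u-w/\lambda]^2+\Theta(u).$$

Pinsker's inequality gives $\|f_\lambda-f_\infty\|_1^2\le2\Theta(u_\lambda)\le2\min J^+$.

Suppose first that $w+p$ is bounded above for some polynomial $p$ of degree less than $m$. Then $u=(w+p)/\lambda$ shows that $\min J^+=O(\lambda^{-2})$. If $q=m-1$ we may take $p=-Cx^q$.

Otherwise $\Omega=\mathbf R$ and $m$ is even. After adding a multiple of $x^{m-1}$ to $w$,

$$w(x)=\omega|x|^{m-1}+O(1+|x|^{m-2}),\qquad \omega=\kappa_m/\{2\,m!\,(m-1)!\}.$$

If $\omega\le0$, take $p=-Cx^{m-2}$. If $\omega>0$, use the bound $[w\chi(\cdot/L)-w]^2=O(L^{-1})$, as follows.

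- When $k=m-2$, take $u=\lambda^{-1}w\chi\{\cdot/(\varepsilon\lambda)\}$. For small $\varepsilon$ we have $f_\infty e^u\le Ce^{-c|x|}$, and again $J^+(u)=O(\lambda^{-2})$.
- When $k\le m-4$, put $R=\lambda^{1/3}$ and $u=\lambda^{-1}\{w\chi(\cdot/R)-CRx^{m-2}\}$. For large $C$ this is bounded above uniformly, and $J^+(u)=O(\lambda^{-1}R^{-1}+R^2\lambda^{-2})=O(\lambda^{-4/3})$.

The upper bounds are proved.

For the lower bounds write $u_\lambda=w/\lambda+p_\lambda+z_\lambda$, where $p_\lambda$ is a polynomial of degree less than $m$ and $z_\lambda=z_\lambda^\circ$. In all cases $[z_\lambda]^2=O(\lambda^{-7/3})$. Take a compact interval on which $w^{(m)}$ is not identically zero. Equivalence of norms on the span of $w$ and the null functions over this interval gives

$$\|f_\lambda-f_\infty\|_1\ge c(\lambda^{-1}+\|p_\lambda\|).$$

It remains, in the exceptional case, to rule out $\|p_\lambda\|=o(R^{-2})$ along a subsequence. If this held, equality of the $(m-2)$th moments of $f_\lambda$ and $f_\infty$ would give

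$$\int x^{m-2}f_\infty\Phi(u_\lambda)=-\int x^{m-2}f_\infty u_\lambda=o(R^{-2}).$$

Since $e^t\le2\Phi(t)+2$, the mass of $f_\lambda$ on $|x|>\varepsilon R$ would be $o(R^{-m})$ for every $\varepsilon>0$.

The functions $Z_\lambda(y)=R^{4-m}z_\lambda(Ry)$ are bounded in $\mathcal H$; let $Z$ be a local limit point. For smooth $\psi$ with compact support away from $0$, (5.2) gives

$$[Z_\lambda,\psi]=R^m\int\psi(x/R)(f_\infty-f_\lambda)\to0.$$

So $Z^{(m)}$ is a square integrable polynomial on each half line, and therefore $Z=0$. The even part of $R^{4-m}g_\lambda(Ry)$ then tends locally uniformly to $\omega|y|^{m-1}+a_{m-4}(g_\infty)y^{m-4}$. This is positive for large $y$, which contradicts $\int f_\lambda=1$ and completes the proof.

COROLLARY. *For derivative penalties on the line or half line, and every sample for which $f_\infty$ exists, $\|f_\lambda-f_\infty\|_1\asymp\lambda^{-\theta}$ for some $\theta\in\{1,\frac23,\frac12,\frac25,\frac13,\frac27\}$. Each value occurs. On the line, for $n\ge m$ independent observations from any density, almost surely $\theta=1$ if $m$ is odd and $\theta=\frac12$ if $m$ is even.*

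PROOF. The first assertion combines the two theorems. In the following examples, $f_\infty$ is either the usual normal or exponential fit or is identified by the converse part of Lemma 5.1.

- For $m=3$ on the line, and $m=2$ on the half line, necessarily $k=m-1$, so $\theta=1$.
- For $m=4$ on the line, any sample with nonzero skewness has $\theta=\frac12$. Here $b=1/(2S^2)$, $c_4=1/252$ and $G_*''(1)=-4b/5$, which gives the constants quoted in Section 1.
- For $m=3$ on the half line, with sample mean $\bar X$ and variance $S^2>\bar X^2$, the limit is exponential and $\theta=\frac12$. Here $R^2=40\lambda/\{\bar X(S^2-\bar X^2)\}$.
- Four observations at $0$, fifteen at $1$ and one at $5$ have moments $1,2,7$. For $m=4$ on the half line, $f_\infty=e^{-x}$ and $\theta=\frac13$.
- Sixteen observations at $0$, twenty-seven at each of $\pm1$ and one at each of $\pm3$ have even moments $1,3,21$. For $m=6,7,8$ on the line, $f_\infty$ is standard normal and $\theta=\frac23,\frac25,\frac27$ respectively.

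For the last assertion, $f_\infty$ exists almost surely by the remark after Theorem 3.1. The vector of the first $m-1$ sample moments has a density, because its Jacobian has full rank when the observations are distinct. If $k<q$, the first $q-1$ moments lie in a smooth image of an open subset of $\mathbf R^k$ with $k\le q-2$, which has measure zero. So $k=q$ almost surely. For even $m$ the same count shows that $\kappa_{m-1}\ne0$ almost surely, completing the proof.

**9. Large samples from the null family.** If the parametric model is correct, one would hope that any sequence $\lambda_n\to\infty$ recovers the parametric estimate to within its sampling error. Whether it does so depends on the parity of $m$.

Let $\Omega=\mathbf R$, and let the observations be independent with density $f_0$, where $\log f_0$ is a polynomial of the maximal degree $q$. In this section $-b$ is the leading coefficient of $\log f_0$, $\pi$ is the monic orthogonal polynomial of degree $m-1$ for $f_0$, and $\gamma=\int\pi^2f_0$.

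THEOREM 9.1. *Under these conditions, let $\lambda=\lambda_n\to\infty$. If $m$ is odd, then $n^{1/2}\|f_\lambda-f_\infty\|_1\to0$ in probability. If $m$ is even, this holds if and only if $\lambda_n/n^{1/2}\to\infty$. More precisely, if $m$ is even and $\lambda_n/n^{1/2}\to\tau<\infty$, then*

$$n^{1/2}(f_\lambda-f_\infty)\to\xi\pi f_0\quad\text{in distribution in }L^1,$$

*where $\xi$ is determined from a $N(0,\gamma)$ variable $Z$ by*

$$\gamma\xi+\frac{2\tau}{9bc_m}\,\xi|\xi|=Z. \tag{9.1}$$

REMARK. For standard normal data and $m=4$, (9.1) reads $6\xi+112\tau\xi|\xi|=Z$, and $Z$ is the limit of $n^{1/2}$ times the sample skewness. Throughout the range $1\ll\lambda\ll n^{1/2}$, the estimate is therefore equivalent to the one-term Edgeworth correction of the normal fit.

PROOF. The parameter of $f_0$ is interior to the exponential family of degree $q$. So with probability tending to one $f_\infty$ reproduces $q$ moments, and the coefficients of $g_\infty$ are within $O_p(n^{-1/2})$ of those of $\log f_0$. By (5.1) and $EK(X_1,X_1)<\infty$, a second moment calculation gives

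$$|\mu(u^\circ)|\le\delta_n[u]\quad\text{for all }u,\qquad \delta_n=O_p(n^{-1/2}).$$

If $m$ is odd, then $\mu(u)=\mu(u^\circ)$. Hence $\Theta(u_\lambda)\le\delta_n^2/(2\lambda)$, and Pinsker's inequality gives the result.

Now let $m$ be even, so that $q=m-2$, and put $R=n^{1/2}$. Since $\pi$ is orthogonal to the scores, $\int\pi f_\infty=O_p(n^{-1})$. So $R\kappa_{m-1}=R\mu(\pi)$ tends in distribution to $Z$. By passing to subsequences assume that $\lambda/R\to\tau\in[0,\infty]$.

By tightness it suffices to consider deterministic sequences of samples along which $g_\infty\to\log f_0$ coefficientwise, $R\delta_n$ is bounded, and $R\kappa_{m-1}\to z$. We prove $L^1$ convergence to $\xi\pi f_0$, where $\xi$, a continuous function of $z$, is the unique minimizer of

$$\Psi(t)=\frac{2\tau|t|^3}{27bc_m}+\tfrac12\gamma t^2-zt.$$

When $\tau=\infty$ we take $\Psi(0)=0$, so that $\xi=0$. The constant in (2.3) is uniform along such sequences.

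From $J_\lambda(u_\lambda)\le0$ and (2.3), both $n\Theta(u_\lambda)$ and $n\lambda[u_\lambda]^2$ are bounded. Along a subsequence, $Ru_\lambda$ therefore converges in norm to a polynomial $p$. Let $t=a_{m-1}(p)$ and $G_\lambda(y)=R^{-q}g_\lambda(Ry)$. Then

$$nJ_\lambda(u_\lambda)=\tfrac12(\lambda/R)[G_\lambda]^2+n\Theta(u_\lambda)-zt+o(1).$$

The Taylor polynomial of $G_\lambda$ tends to $-by^q+ty^{q+1}$, and any local limit $G$ of $G_\lambda$ is nonpositive. If $t\ne0$, applying (5.1) at $y=3b/t$ gives $[G]^2\ge4|t|^3/(27bc_m)$. This is therefore a lower bound for $\liminf[G_\lambda]^2$. With Fatou's lemma,

$$\liminf nJ_\lambda(u_\lambda)\ge\Psi(t)+\tfrac12\int(p-t\pi)^2f_0. \tag{9.2}$$

We next show that $\limsup nJ_\lambda(u_\lambda)\le\Psi(\xi)$. This is immediate if $\xi=0$. Otherwise $\tau<\infty$, and by reflection we may take $\xi>0$. Define $H_q$ as in Section 5, with $j=m-1$ and $E=\{1\}$. For $\delta>0$ put $y_0=3b/\xi$ and

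$$G^\delta(y)=by_0^qH_q(y/y_0)-\delta K(y,y_0),$$

$$u(x)=R^qG^\delta(x/R)+bx^q+\xi R^{-1}\{\pi(x)-x^{m-1}\}.$$

Then $Ru\to\xi\pi$ in norm, and $[G^\delta]^2=4\xi^3/(27bc_m)+O(\delta)$.

On $|x|\le\varepsilon R$ the leading term of $g_\infty$ dominates $u$, as in Lemma 6.1. For $|y|\ge\varepsilon$, Lemma 5.3 gives $R^{-q}(g_\infty+u)(Ry)\le-c|y|^{m-1}$ for large $n$. So $f_\infty e^u\le Ce^{-c|x|}$ everywhere, and $n\Theta(u)\to\frac12\gamma\xi^2$ by dominated convergence. Thus $nJ_\lambda(u)\to\Psi(\xi)+O(\delta)$, which gives the upper bound. Comparison with (9.2) shows that $p=\xi\pi$.

It follows that $R(f_\lambda-f_\infty)\to\xi\pi f_0$ uniformly on compact sets. In the tails,

$$R\int_{|x|>L}|f_\lambda-f_\infty|\le CR\,\Theta(u_\lambda)+C\Big\{n\Theta(u_\lambda)\int_{|x|>L}f_\infty\Big\}^{1/2},$$

which is small for large $L$ and $n$. This proves convergence in $L^1$. For finite $\tau$ the equation $\Psi'(\xi)=0$ is (9.1), whose solution is almost surely nonzero. The proof is complete.

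**10. Discussion.** Silverman's own choices on unbounded domains, the third derivative on the line and the second on the half line, always converge at rate $\lambda^{-1}$. His rule of matching the null family to the desired parametric model does not by itself secure this behaviour. With a derivative penalty, the estimate reproduces the sample mean of every null function, including those that no null density can accommodate. When the parametric fit cannot do the same, the discrepancy is carried by modes far outside the data.

Several questions remain. The constants in Section 8 are not uniform over samples, and the transitions between the six exponents have not been described. Theorem 9.1 does not cover null densities of less than maximal degree. Multivariate penalties have not been considered.
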